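# The Worst-Case Convergence Time of Binary Voting with Abstentions on an Arbitrary Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the four-state binary voting algorithm on a connected network of $N$ nodes, where each node contacts a uniformly random neighbor at rate 1. Nodes may vote yes, vote no, or abstain. Shang, Cuff, Hui and Kulkarni bounded the expected convergence time by $O(\log N)$ times the largest meeting time of two random walkers. We ask on which networks this logarithm is necessary, and what it should multiply. On every network, the expected convergence time, maximized over the initial votes, is within absolute constant factors of $(\bar{\mathcal M}+t_{\rm rel})\ln N$. Here $\bar{\mathcal M}$ is the average meeting time and $t_{\rm rel}$ is the relaxation time. If $t_{\rm rel}=o(\bar{\mathcal M})$, then both this convergence time and the time for one walker to meet all the others are $(1+o(1))\bar{\mathcal M}\ln N$. The lower bounds use initial states in which most nodes abstain.

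## I. Introduction

The binary voting algorithm of Bénézit, Thiran and Vetterli [2] finds the majority opinion on any connected network, using four states per node. Opinions travel as random walkers. Opposite strong opinions cancel, and the surviving ones convert the weak opinions.

Shang, Cuff, Hui and Kulkarni [1] identified the biased random walk that an opinion follows. They showed that the time $CT(\mathcal G)$ for one walker to meet all the others is $O(\mathcal M\log N)$, where $\mathcal M$ is the largest expected meeting time, and obtained the same bound for voting. Draief and Vojnović [3] gave a spectral upper bound, found it to be of the right order on several graph families, and named lower bounds as a direction for future work. Further upper bounds appear in [4], [5]. Rybicki et al. [6] proved a bound that equals $O(Nt_{\rm rel}\log N)$ at margin one. They also showed that any protocol needs $\Omega(N\max\{\mathrm{diam},\log N\})$ interactions on a regular graph. We know of no earlier result that determines the order of the convergence time on every network.

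The simulations in [1] raise a question. On stars, lines, lollipops and random graphs alike, the fitted voting time exceeds the time of a single meeting by a factor of order $\log N$. In the proof, this factor comes from a union bound. Is it present on every network?

A first-moment calculation does not decide this, because all the walkers must avoid the *same* random trajectory. One exceptional trajectory may meet them all, and on a line this does happen. For independent walks, Cooper, Frieze and Radzik [7] found the time to catch at most $N^{\epsilon}$ prey on a random regular graph. Oliveira [8] bounded from above the probability of avoiding a given trajectory, and related survival problems on $\mathbb Z^d$ are treated in [9]. We need a lower bound that holds on general networks.

Our contributions are the following. All of them concern the model of [1], which allows abstentions.

- We determine the worst-case convergence time of every network up to an absolute constant. The logarithm is always present, but it multiplies $\bar{\mathcal M}+t_{\rm rel}$. This can be smaller than $\mathcal M$ by a factor of order $\log N$.
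- When $t_{\rm rel}=o(\bar{\mathcal M})$, we find the leading constant for both the convergence time and $CT(\mathcal G)$. No symmetry or degree condition is needed.

Section II describes the algorithm. Section III states and proves the theorems, Section IV applies them to particular networks, and Section V concludes.

## II. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $N\ge2$ nodes and degrees $d_x$. Each node has a rate 1 Poisson clock. When the clock ticks, the node activates the edge to a uniformly chosen neighbor. Thus the edge $\{x,y\}$ is activated at rate
$$w_{xy}=\frac1{d_x}+\frac1{d_y}.$$
These rates sum to $N$, and we put $w_{xy}=0$ for non-edges. We work in continuous time. To count clock ticks as in [1], multiply all expected times by $N$.

Place one *walker* at each node. When an edge is activated, the walkers at its ends *meet* and exchange places. Each walker carries a strong or weak opinion, which is positive or negative. The update rules of [1], [2] are equivalent to the following.

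1. When opposite strong walkers meet, both become weak and keep their signs.
2. A weak walker that meets a strong walker takes its sign.
3. All other meetings leave the opinions unchanged.

The motion of the walkers does not depend on their opinions.

A *ballot* assigns yes, no or an abstention to each node, with a strict majority among the votes cast. Voters start with the corresponding strong opinion. Abstainers start with weak opinions whose signs are independent fair coins.

**Definition 1 (Convergence Time).** $T(\mathcal G)$ is the maximum over ballots of the expected time until all signs agree.

As in [1], [3], *Stage 1* lasts until no strong minority walker remains, and *Stage 2* is the rest of the process.

**Definition 2 (Meeting Times).** $\mathcal M(x,y)$ is the expected time until the walkers started at $x\ne y$ meet. Its maximum over pairs is $\mathcal M$, and its average is $\bar{\mathcal M}$. The quantity $CT(\mathcal G)$ is the maximum over $x$ of the expected time until the walker started at $x$ has met every other walker.

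**Definition 3 (Relaxation Time).** A single walker performs the *biased random walk*, with generator $\mathcal Lf(x)=\sum_yw_{xy}(f(y)-f(x))$. We write $\lambda$ for the smallest positive eigenvalue of $-\mathcal L$, and $t_{\rm rel}=1/\lambda$.

## III. Convergence Time Analysis

We prove two theorems.

**Theorem 1.** *There is an absolute constant $c>0$ such that every connected network with $N\ge2$ nodes satisfies*
$$c\,(\bar{\mathcal M}+t_{\rm rel})\ln N\ \le\ T(\mathcal G)\ \le\ (\bar{\mathcal M}+t_{\rm rel})(4\ln N+1).$$

**Theorem 2.** *Along any sequence of connected networks with $t_{\rm rel}/\bar{\mathcal M}\to0$,*
$$T(\mathcal G)=(1+o(1))\,\bar{\mathcal M}\ln N\qquad\text{and}\qquad CT(\mathcal G)=(1+o(1))\,\bar{\mathcal M}\ln N.$$

There are finitely many networks of each size, so $N\to\infty$ in Theorem 2. When relaxation is fast, the logarithm comes from Stage 2 (Sections III-C and III-D). Otherwise it comes from Stage 1 (Section III-E).

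### A. Definitions and Notation

The letters $c,C$ denote positive absolute constants. Let $\nu$ be the uniform distribution on $\mathcal V$. Inner products and variances of functions are taken with respect to the uniform distribution. The Dirichlet form satisfies
$$\mathcal D(f)=\frac1N\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2\ \ge\ \lambda\operatorname{Var}f.$$

We use the theorem of Caputo, Liggett and Richthammer [10]: for any symmetric rates, the joint motion of all $N$ walkers has spectral gap $\lambda$. Hence the joint motion of any subset of the walkers has gap at least $\lambda$.

Start $2k$ walkers from a uniformly random tuple of distinct nodes. Let $\tau_k$ be the first time that one of the first $k$ meets one of the last $k$. The chain killed at $\tau_k$ has a symmetric generator $-A_k$. Let $\mu_k>0$ be the smallest eigenvalue of $A_k$.

Now tag one walker and condition on its trajectory $X$. Between jumps of $X$, the other walkers are exchanged along the edges not incident to $X_t$, at the usual rates. When $X$ jumps to $y$, it meets the walker at $y$.

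We compare the other walkers with an independent biased walk $Y$. Two independent walks *collide* when they occupy the same node. Given $X$, define two matrices for $s\le t$.

- $\tilde K_{s,t}(z,y)$ is the probability that the walker at $y\ne X_s$ at time $s$ is at $z$ at time $t$, without having met $X$ in between. It is zero for $y=X_s$.
- $K_{s,t}(z,y)$ is the probability, given $Y_s=y$, that $Y_t=z$ and $Y$ does not collide with $X$ during $[s,t]$.

Both families compose over consecutive intervals and have row and column sums at most 1. The walk $Y$ moves like an untagged walker, except that it is also killed at rate $w_{yX_t}$ when at $y$. Therefore $K_{s,t}\le\tilde K_{s,t}$ entrywise. Clearly also $K_{s,t}\le e^{(t-s)\mathcal L}$. Put
$$p(s,t)=1-\nu(K_{s,t}1),\qquad \tilde p(s,t)=1-\nu(\tilde K_{s,t}1)\le p(s,t),\qquad \alpha(t)=\mathbb E_\nu\,p(0,t).$$
A subscript on $\mathbb E$ or $\mathbb P$ gives the initial position or distribution of $X$.

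Thus $p(s,t)$ is the conditional probability that a stationary $Y$ collides with $X$ during $[s,t]$. It is monotone and subadditive in the interval. As a function of $t$, it is right-continuous, starts at $1/N$, and has jumps of size at most $1/N$. For every set $A$,
$$\nu(K_{s,t}1_A)\ge\nu(A)-p(s,t),\qquad \nu(\tilde K_{s,t}1_A)\ge\nu(A)-\tilde p(s,t).\tag{1}$$

Finally, for a function $u\ge0$, let $Q_a(u)$ be the largest $b$ with $\nu(u\ge b)\ge a$. Then $u\ge Q_a(u)1_A$ for a set $A$ with $\nu(A)\ge a$. This reduces our quantile inequalities to the case of indicator functions.

### B. Meeting Times and Upper Bounds

The first lemma is a version of an inequality of Aldous and Brown [11].

**Lemma 1.** *For $1\le k\le N/2$ and $t\ge0$,*
$$1-\mu_k(t+t_{\rm rel})\le(1-\mu_kt_{\rm rel})e^{-\mu_kt}\le\mathbb P(\tau_k>t)\le e^{-\mu_kt}.\tag{2}$$
*Moreover, $(N-1)/2\le\bar{\mathcal M}\le1/\mu_1\le\bar{\mathcal M}+t_{\rm rel}$.*

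*Proof.* We have $\mathbb P(\tau_k>t)=\langle1,e^{-tA_k}1\rangle\le e^{-\mu_kt}$.

Let $\psi\ge0$ be a unit eigenvector for $\mu_k$. The form $\langle\psi,A_k\psi\rangle$ is the Dirichlet form of the unkilled chain, with $(\psi(a)-\psi(b))^2$ replaced by $\psi(a)^2+\psi(b)^2$ on each killing transition $a\leftrightarrow b$. This replacement can only increase the form, so
$$1-\langle\psi,1\rangle^2=\operatorname{Var}\psi\le\mu_kt_{\rm rel}.$$
Keeping only the term of $\psi$ in the spectral expansion gives the middle inequality of (2). The first inequality is elementary.

Integrating (2) with $k=1$ gives $1/\mu_1-t_{\rm rel}\le\bar{\mathcal M}\le1/\mu_1$. By Jensen's inequality, $\bar{\mathcal M}=\langle1,A_1^{-1}1\rangle\ge1/\langle1,A_11\rangle=(N-1)/2$. ∎

Part (a) of the next lemma is the rate-doubling comparison of [1]. Part (b) uses the path switching of Karlin and McGregor [12].

**Lemma 2.** *(a) Fix any set of distinct starting nodes. Let $a_1$ be the probability that some two of the walkers started there meet by time $t$. Let $a_2$ be the probability that some two independent walks started there collide by time $t$. Then $a_1\le a_2\le2a_1$. Furthermore,*
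$$1-e^{-\mu_1t}\le\alpha(t)\le\frac1N+\frac{2(t+t_{\rm rel})}{\bar{\mathcal M}},\qquad \mathbb E_\nu\,\tilde p(0,t)\le\frac1N+\frac{t+t_{\rm rel}}{\bar{\mathcal M}}.\tag{3}$$

*(b) For every node $x$, $\ \mathbb E_x\,p(0,t)^2\le2\alpha(t)$.*

*(c) For every node $x$ and every $\theta\ge12/N$, $\ \mathbb P_x(p(0,t)>\theta)\le(32\alpha(t)/\theta^2)^3$.*

*Proof.* (a) The two systems make the same moves to unoccupied nodes. A pair at $x,y$ meets at rate $w_{xy}$ and collides at rate $2w_{xy}$. Hence $a_1=\mathbb E(1-e^{-I})$ and $a_2=\mathbb E(1-e^{-2I})$ for the same integrated rate $I$, which gives $a_1\le a_2\le 2a_1$. Two uniform nodes coincide with probability $1/N$, so (3) follows from Lemma 1.

(b) Let $Y,Y'$ be independent stationary walks, and let $\tau,\tau'$ be their first collision times with $X$. Then $\mathbb E_x\,p(0,t)^2\le2\mathbb P(\tau\le\tau'\le t)$. Exchange the continuations of $X$ and $Y$ at time $\tau$. This preserves the joint law of the three walks. On the event $\tau\le\tau'\le t$, the new $Y$ collides with $Y'$ by time $t$. Both of these walks are stationary, so this has probability $\alpha(t)$.

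(c) Restart $p$ each time it reaches $\theta/4$. A completed interval contributes at most $\theta/4+1/N\le\theta/3$. Hence $p(0,t)>\theta$ requires three completed intervals by time $t$. By (b), each is completed within time $t$ with conditional probability at most $32\alpha(t)/\theta^2$. ∎

**Lemma 3.** *If $t_{\rm rel}/\bar{\mathcal M}\to0$, then $CT(\mathcal G)\le(1+o(1))\bar{\mathcal M}\ln N$. Also, the expected length of Stage 1 is $o(\bar{\mathcal M}\ln N)$, uniformly over ballots.*

*Proof.* By Lemma 1, $\mu_1\bar{\mathcal M}\to1$. At time $t_0=2t_{\rm rel}\ln N$, the law of the positions of any two walkers is at most twice the uniform law. They therefore fail to meet by time $t_0+t$ with probability at most $2e^{-\mu_1t}$. Integration and a union bound give
$$\mathcal M\le t_0+2/\mu_1=o(\bar{\mathcal M}\ln N),\qquad CT(\mathcal G)\le t_0+(1+\ln 2N)/\mu_1.$$

Fix $k$. We claim that $\mu_k\ge k^2/(32\bar{\mathcal M})$ for large $N$. Let $t=\eta\bar{\mathcal M}$ with $\eta\in(0,1)$ fixed. By (3), $\eta/2\le\alpha(t)\le3\eta$ for large $N$. By Lemma 2(c),
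$$\mathbb E_\nu\,p(0,t)^2\le3\theta\eta+(96\eta/\theta^2)^3\le\eta/(16k^2),$$
provided that first $\theta$ and then $\eta$ are chosen small enough.

Consider $2k$ independent stationary walks. They form between $k^2$ and $2k^2$ pairs. Two different pairs both collide by time $t$ with probability $\mathbb E_\nu\,p(0,t)^2$ if they share a walk. Otherwise they do so with probability $\alpha(t)^2\le\mathbb E_\nu\,p(0,t)^2$. By the Bonferroni inequality, some pair collides with probability at least $k^2\eta/2-k^2\eta/8$. For large $N$, this probability is still at least $k^2\eta/4$ after conditioning on distinct starting nodes.

By Lemma 2(a), some two of $2k$ uniformly placed walkers meet by time $t$ with probability at least $k^2\eta/8$. By exchangeability, the first such meeting is between the two groups of $k$ with conditional probability at least $1/2$. So (2) gives $k^2\eta/16\le\mu_k(t+t_{\rm rel})\le2\mu_k\eta\bar{\mathcal M}$, which proves the claim.

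Suppose that $k$ strong minority walkers remain at some time $t$. Then so do $k$ strong majority walkers, and no walker of the first group has met one of the second. A union bound over tuples bounds the probability of this by $N^{2k}e^{-\mu_kt}$. Each further cancellation takes expected time at most $\mathcal M$. Stage 1 therefore has expected length at most
$$(1+2k\ln N)/\mu_k+k\mathcal M\le(64/k+o(1))\,\bar{\mathcal M}\ln N.$$
Since $k$ is arbitrary, the lemma follows. ∎

### C. One Walker Cannot Sweep a Rapidly Relaxing Network

Lemma 2 shows that the tagged walker rarely meets many walkers in a short time. The ratio $t_{\rm rel}/\bar{\mathcal M}$ may tend to zero very slowly, however, so such rare episodes may still occur during Stage 2. The next lemma bounds their effect.

**Lemma 4.** *Let $\delta=10^{-3}$. Suppose that $\lambda\ell\ge1$ and $\alpha(\ell)\le\delta^4$. For a set $A$ with $\nu(A)\ge3/4$ and an integer $k\ge1$, put*
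$$D_k=\sup_{t\le k\ell}\ \ln\frac1{Q_{1/2}(K_{0,t}1_A)}.$$
*Then $\mathbb E_xD_k^4\le Ck^5$ for every node $x$.*

*Proof.* The proof uses only the symmetry of the rates, so we may rescale time to make $\ell=1$. Then $\lambda\ge1$, $\ 1/N\le\delta^4$ and $\alpha(t)\le\lceil t\rceil\delta^4$ for $t>0$. Let
$$\sigma=\min\bigl(1,\ \inf\{t:p(0,t)\ge\delta\}\bigr).$$
Then $p(0,\sigma)\le2\delta$. By Lemma 2(b), $\mathbb P_x(\sigma<1)\le1/2$ for all $x$.

Fix $0<q\le\delta/8$, and set $s=q^2$ and $\Lambda=q^{-3}$.

*Step 1: a short interval causes a bounded loss.* If $0\le v\le1$, then $\nu(v\ge\delta)\ge\nu(v)-\delta$. With (1), this gives, for $u\ge0$ and $a>3\delta$,
$$Q_{a-3\delta}(K_{t,t'}u)\ge\delta\,Q_a(u)\qquad\text{whenever }p(t,t')\le2\delta.\tag{4}$$

*Step 2: time spent at typical nodes repairs the loss.* Let $\phi(x,y)=\phi_x(y)=1-\mathbb E\,e^{-\tau}$, where $\tau$ is the collision time of independent walks from $x$ and $y$. The function $\phi$ is symmetric and vanishes on the diagonal. Off the diagonal it satisfies
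$$(\mathcal L_1+\mathcal L_2)\phi=-(1-\phi),\tag{5}$$
where $\mathcal L_i$ acts on the $i$th variable.

The mean of $1-\phi$ is $\int_0^\infty e^{-t}\alpha(t)\,dt\le2\delta^4$. Multiplying (5) by $\phi$ and averaging gives $\sum_x\nu(x)\mathcal D(\phi_x)\le\delta^4$. Call $x$ *good* if
$$\mathcal D(\phi_x)+\nu(1-\phi_x)\le\delta.$$
The nodes that are not good have total measure at most $3\delta^3$. Let $g$ be the time that $X$ spends at good nodes during $[0,\sigma]$. We claim that, for every $x$ and every $u\ge0$,
$$\mathbb P_x\bigl(Q_{3/4}(K_{0,\sigma}u)<\delta e^{-\Lambda}Q_{1/2}(u)\bigr)\le\mathbb P_x(g<s)+\frac{4}{\delta s\Lambda}.\tag{6}$$

We adapt the logarithmic argument of Nash [13]. It suffices to take $u=1_B$ with $\nu(B)\ge1/2$. Put
$$u_t=K_{0,t}1_B,\qquad f_t=\Lambda^{-1}\ln\bigl(1+(e^\Lambda-1)u_t\bigr).$$
Then $u_t\le f_t\le1$ by concavity, and $f_t(X_t)=0$. Between jumps of $X$ we have $\partial_tu_t(y)=\mathcal Lu_t(y)$ for $y\ne X_t$. For such $y$, it follows that
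$$\partial_tf_t(y)=\frac1\Lambda\sum_zw_{yz}\bigl(e^{\Lambda(f_t(z)-f_t(y))}-1\bigr)\ge\mathcal Lf_t(y)+\frac\Lambda2\sum_zw_{yz}(f_t(z)-f_t(y))_+^2 .$$
Define
$$G_t=\langle\phi_{X_t},f_t\rangle\in[0,1],\qquad \Gamma_t=\frac1N\sum_{y,z}w_{yz}\,\phi_{X_t}(y)\,(f_t(z)-f_t(y))_+^2 .$$
When $X$ jumps from $x$ to $x'$, the function $f$ changes only at $x'$, where $\phi_{x'}$ vanishes. So $G$ changes by $\langle\phi_{x'}-\phi_x,f_{t-}\rangle$. By (5) and $f_t(X_t)=0$, the drift of $G$ is at least
$$\bigl\langle(\mathcal L_1+\mathcal L_2)\phi(X_t,\cdot),f_t\bigr\rangle+\tfrac\Lambda2\Gamma_t\ge-1+\tfrac\Lambda2\Gamma_t .$$
Hence $\mathbb E_x\int_0^1\Gamma_t\,dt\le4/\Lambda$.

Outside an event whose probability is at most the right side of (6), we therefore have $g\ge s$ and $\int_0^1\Gamma_t\,dt<\delta s$. There is then a time $t\le\sigma$ at which $X_t$ is good and $\Gamma_t\le\delta$.

Let $F=\phi_{X_t}f_t$ at this time. On each edge, label the ends so that $f_t(z)\ge f_t(y)$, and write
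$$F(z)-F(y)=\phi_{X_t}(y)(f_t(z)-f_t(y))+f_t(z)(\phi_{X_t}(z)-\phi_{X_t}(y)).$$
This gives $\operatorname{Var}F\le\mathcal D(F)\le2\Gamma_t+2\mathcal D(\phi_{X_t})\le4\delta$. Also $\nu(F)\ge\nu(u_t)-\delta\ge1/2-3\delta$ by (1).

By Chebyshev's inequality, $f_t\ge F\ge1/4$ on a set of measure at least $0.9$. On this set $u_t\ge e^{-\Lambda}$. Applying (4) on $[t,\sigma]$ proves (6).

*Step 3: the nodes where repair is unreliable can be avoided.* Let $U=\{x:\mathbb P_x(g<s)>q\}$. We claim that
$$\mathbb P_\nu(X\text{ visits }U\text{ during }[0,s])\le\delta.\tag{7}$$
Assume $U\ne\emptyset$. Start a *trial* whenever $X$ is in $U$ and no trial is running, and restart $\sigma$ at that moment. The trial succeeds as soon as $X$ has spent time $s$ at good nodes. It fails if $\sigma$ expires before this. Each trial fails with conditional probability greater than $q$. So the index $n_*$ of the first failure satisfies $\mathbb E\,n_*\le1/q$.

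Let $\mathcal R$ be the event that $p(0,2)<\delta$ and that $X$ spends at most time $\delta/4$ outside the good nodes during $[0,2]$. By Markov's inequality, $\mathbb P_\nu(\mathcal R^c)\le2\delta^3+24\delta^2\le\delta/4$.

On $\mathcal R$, every trial that starts in $[0,1]$ succeeds. There are fewer than $n_*$ such trials. They cover all visits to $U$ during $[0,1]$, and their total length is at most $n_*s+\delta/4$. Hence the set of $t\in[0,1-s]$ for which $X$ visits $U$ during $[t,t+s]$ has length at most $2n_*s+\delta/4$. By stationarity, $(1-s)$ times the left side of (7) is at most $2q+\delta/4+\delta/4\le3\delta/4$. This proves (7).

Let $P^U_t$ be the semigroup of the walk killed on $U$. It is symmetric and positive semidefinite. If $\nu(B)\ge2\delta$, then (7) gives
$$\langle1_B,P^U_{2s}1_B\rangle=\|P^U_s1_B\|_2^2\ge\nu(P_s^U1_B)^2\ge\delta^2.$$
The spectral measure of $1_B$ has mass at most 1. Jensen's inequality therefore gives $\langle1_B,P^U_{2sj}1_B\rangle\ge\delta^{2j}$ for all integers $j\ge1$. Since $\langle1_B,P^U_t1_B\rangle$ is nonincreasing in $t$, it is at least $\delta^{2+t/s}$ for every $t\ge0$.

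For any set $A'$, let $B=\{y\in A':P^U_t1_{A'}(y)<\delta^{2+t/s}\}$. Then $\langle1_B,P^U_t1_B\rangle<\delta^{2+t/s}$, so $\nu(B)<2\delta$. While $X$ stays in $U$, a walk that avoids $U$ also avoids $X$. Discarding the single node $X_{t'}$ as well, we obtain
$$Q_{a-3\delta}(K_{t,t'}u)\ge\delta^{2+(t'-t)/s}Q_a(u)\qquad\text{whenever }X\text{ is in }U\text{ throughout }[t,t').\tag{8}$$

*Step 4: iteration.* Now let $u_t=K_{0,t}1_A$. Divide time into *cycles* of two parts. The first part lasts until $X\notin U$ and may have length zero. It is finite, since $U\ne\mathcal V$ by (7). The second part lasts for a restarted time $\sigma$.

A cycle *repairs* if $Q_{3/4}(u)$ at its end is at least $\delta e^{-\Lambda}$ times $Q_{1/2}(u)$ at the start of its second part. By (6), a cycle fails to repair with conditional probability at most $q+4q/\delta$.

Let $n_k$ be the number of cycles begun by time $k$. Each cycle has length at least 1 with conditional probability at least $1/2$. So $n_k$ is dominated by a sum of $k+1$ geometric variables of mean 2, and $\mathbb E\,n_k^{20}\le Ck^{20}$. Outside an event of probability at most $Ckq^{20}$, both of the following hold:

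- $n_k\le k/q$;
- no cycle begun by time $k$ is the first of 20 consecutive cycles that fail to repair.

In that case, at most 40 parts separate any time $t\le k$ from the end of the last repairing cycle, or from time 0 if there is none. In (4) and (8), each part lowers the quantile index by $3\delta$. The index thus stays at least $3/4-120\delta>1/2$, and each repair returns it to $3/4$. Multiplying the factors gives
$$Q_{1/2}(u_t)\ge(\delta^3e^{-\Lambda})^{n_k}\,\delta^{k/s}\qquad\text{for all }t\le k.$$
We conclude that $\mathbb P_x(D_k>Ckq^{-4})\le Ckq^{20}$ for every $q\le\delta/8$. Integrating this tail bound gives $\mathbb E_xD_k^4\le Ck^5$. ∎

### D. A Lower Bound from Stage 2

**Lemma 5.** *Suppose that $t_{\rm rel}/\bar{\mathcal M}\to0$, and fix $0<\gamma<1$. Start the tagged walker at a uniformly random node. The number of walkers that it has not met by time $\gamma\bar{\mathcal M}\ln N$ tends to infinity in probability.*

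*Proof.* Fix $\theta\in(0,1/10)$ with $(1+9\theta)\gamma<1$. Then fix $\eta>0$, small enough in terms of $\theta$. Put
$$\beta=\theta\eta,\qquad \ell=\eta\bar{\mathcal M},\qquad h=(t_{\rm rel}\bar{\mathcal M})^{1/2}.$$
By (3), $\alpha(h)\to0$. For large $N$ we also have
$$h\le\ell,\quad\lambda\ell\ge1,\quad e^{-\lambda h}\le\beta^2,\quad\alpha(\ell)\le3\eta\le\delta^4,\quad\mathbb E_\nu\,\tilde p(0,\ell)\le(1+\theta)\eta.$$

Divide time into blocks $[(j-1)\ell,j\ell]$. Let $p_j,\tilde p_j$ be the values of $p,\tilde p$ on block $j$. Call block $j$ *calm* if $p(j\ell-h,j\ell)\le\beta^2$. By Lemma 2(b), a block fails to be calm with conditional probability at most $\kappa=2\alpha(h)/\beta^4$, which tends to 0.

Suppose that a calm block ends at time $t$, and let $0\le v\le1$. The function $e^{h\mathcal L}v$ is within $\beta^2$ of the constant $\nu(v)$ in $L^1(\nu)$. Moreover, $0\le e^{h\mathcal L}v-K_{t-h,t}v\le1-K_{t-h,t}1$, and the last function has mean at most $\beta^2$. By Markov's inequality,
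$$Q_{1-2\beta}(K_{t-h,t}v)\ge\nu(v)-\beta.\tag{9}$$

Cut time into *rounds* at the ends of the calm blocks. Let $u_t=\tilde K_{0,t}1$. We follow $Q_{1-2\beta}(u_t)$, which equals 1 at time 0 for large $N$. Consider a round from time $S$ to time $S'=S+J\ell$, and put
$$A=\{u_S\ge Q_{1-2\beta}(u_S)\},\qquad v=\tilde K_{S,S'-h}1_A.$$
Then $u_{S'}\ge Q_{1-2\beta}(u_S)\,K_{S'-h,S'}v$. We say that the round *costs at most* $\xi$ if it multiplies the quantile by at least $e^{-\xi}$.

Call the round *ordinary* if it consists of a single block $j$ with $p_j\le\theta$. By (1) and (9), it then costs at most
$$-\ln(1-\tilde p_j-3\beta)\le(1+2\theta)(\tilde p_j+3\beta).$$

For an arbitrary round, define $D_k$ as in Lemma 4, starting at time $S$ from the set $A$. Then $v\ge e^{-D_J}1_B$ for a set $B$ with $\nu(B)\ge1/2$. By (9), the round costs at most $D_J+\ln4$. Conditionally on the past at time $S$, Lemma 4 gives
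$$\mathbb E\,D_J^2\le\sum_{k\ge1}(\mathbb E\,D_k^4)^{1/2}\kappa^{(k-1)/2}\le C.$$
By Lemma 2(c), the round fails to be ordinary with conditional probability at most $\kappa+(96\eta/\theta^2)^3$. By the Cauchy–Schwarz inequality,
$$\mathbb E\bigl[(D_J+\ln4)\,1_{\text{not ordinary}}\bigr]\le C\bigl(\kappa+(96\eta/\theta^2)^3\bigr)^{1/2}\le\theta^2\eta$$
for small $\eta$ and large $N$.

Let $m=\lceil\gamma\eta^{-1}\ln N\rceil$. At most $m$ rounds begin before time $m\ell$. With probability at least $1-\theta$, those that are not ordinary cost at most $\theta\eta m$ in total.

Since $X$ is stationary, $|\operatorname{Cov}(\tilde p_i,\tilde p_j)|\le e^{-\lambda\ell(|i-j|-1)}$ for $i\ne j$. So $\sum_{j\le m}\tilde p_j$ has variance $O(m)$, and it is at most $(1+2\theta)\eta m$ with probability $1-o(1)$. On these two events the total cost is at most
$$\bigl[(1+2\theta)(1+5\theta)+\theta\bigr]\eta m\le(1+9\theta)\eta m.$$

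Let $W$ be the number of walkers not met by time $m\ell$. The last of our rounds ends no earlier than $m\ell$, and $\nu(u_t)$ is nonincreasing. Hence, with probability at least $1-\theta-o(1)$,
$$\mathbb E[W\mid X]=N\nu(u_{m\ell})\ge cN^{1-(1+9\theta)\gamma}\to\infty.\tag{10}$$

It remains to show that $W$ is concentrated given $X$. We use the negative correlation argument for symmetric exclusion [14]. For $y\ne z$, let $b_t(y,z)$ be the conditional covariance of the events that $y$ and $z$ hold walkers not yet met. Initially $b=0$. Between jumps of $X$, for $y,z\ne X_t$,
$$\partial_tb_t(y,z)=\mathcal L^{(2)}b_t(y,z)-w_{yz}(u_t(y)-u_t(z))^2,$$
where $\mathcal L^{(2)}$ generates the motion of two walkers on $\mathcal V\setminus\{X_t\}$. Entries involving $X_t$ are zero, and a jump of $X$ only sets further entries to zero. Hence $b_t\le0$, and so $\operatorname{Var}(W\mid X)\le\mathbb E[W\mid X]$.

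Chebyshev's inequality and (10) finish the proof, since $\theta$ can be arbitrarily small. ∎

*Proof of Theorem 2.* After Stage 1, the algorithm has converged once a fixed surviving strong walker has met every other walker. So $T(\mathcal G)$ is at most $CT(\mathcal G)$ plus the largest expected length of Stage 1. Lemma 3 gives both upper bounds.

Lemma 5 gives the lower bound on $CT(\mathcal G)$. For $T(\mathcal G)$, let one uniformly random node vote yes and let all others abstain. A walker that has not met the voter still has its initial sign, which is an independent fair coin. By Lemma 5, with probability $1-o(1)$ one of these signs is negative at time $\gamma\bar{\mathcal M}\ln N$. Now let $\gamma\uparrow1$. ∎

### E. A Lower Bound from Stage 1

We now use the particular form of the rates. A local version of the degree count along shortest paths in [1] shows that a slow eigenvector must be spread over many nodes.

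**Lemma 6.** *If $\mathcal L\varphi=-\lambda\varphi$ and $\sum_x\varphi(x)^2=1$, then $\max_x\varphi(x)^2\le8\sqrt\lambda$.*

*Proof.* After a change of sign, let $b=\varphi(x_0)=\max|\varphi|$, and put $B=\{\varphi>b/2\}$. Then $|B|\le4/b^2$. Also $B\ne\mathcal V$, because $\sum_x\varphi(x)=0$. Let $x_0,\dots,x_{l+1}$ be a shortest path from $x_0$ to $\mathcal V\setminus B$.

All neighbors of $x_0,\dots,x_{l-1}$ lie in $B$, and no node is adjacent to more than three nodes of a shortest path. Therefore
$$\sum_{i<l}1/w_{x_ix_{i+1}}\le\sum_{i<l}d_{x_i}\le3|B|.$$
The node $x_l$ has at least one neighbor outside $B$ and at most $|B|-1$ inside. Hence $\sum_{y\notin B}w_{x_ly}\ge1/|B|$. With conductances $w$, the effective resistance from $x_0$ to $\mathcal V\setminus B$ is thus at most $4|B|$.

The function $(\varphi-b/2)_+$ equals $b/2$ at $x_0$ and vanishes outside $B$. Its energy is at most $\sum_{\{x,y\}}w_{xy}(\varphi(x)-\varphi(y))^2=\lambda$. So $b^2/4\le4|B|\lambda\le16\lambda/b^2$. ∎

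The next proof follows Wilson's eigenfunction method [15]. We place the votes sparsely, so that cancellations have little effect on the test statistic.

**Lemma 7.** *Along any sequence of networks with $N\to\infty$ and $\lambda=O(1/N)$, we have $T(\mathcal G)\ge\frac1{40}t_{\rm rel}\ln N$ for large $N$.*

*Proof.* Take $\varphi$ as in Lemma 6, with its sign chosen so that $\sum_x\varphi(x)_+^2\ge1/2$. List its values as $\varphi_1\ge\varphi_2\ge\cdots$. The indices $r\le N/2$ contribute at least $1/6$ to this sum. By Lemma 6, the indices $r<N^{1/3}$ contribute $o(1)$. Since $\sum_{2\le r\le N}1/r\le\ln N$, there is an $r$ with
$$N^{1/3}\le r\le N/2,\qquad\varphi_r\ge\frac1{3\sqrt{r\ln N}}.$$

Let $B$ consist of the first $r$ nodes, and put $k=\lfloor r^{2/3}\rfloor$ and $\rho=k/r$. Place $k$ yes votes uniformly at random in $B$. Independently, place $k-1$ no votes uniformly at random outside $B$. All other nodes abstain.

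Let $\chi_t(x)=\pm1$ if node $x$ holds a strong opinion of that sign at time $t$, and let $\chi_t(x)=0$ otherwise. Strong walkers were strong initially, and their motion is independent of the ballot. Hence
$$\mathbb P(\chi_t(x)\ne0)\le\rho,\qquad\mathbb P(\chi_t(x)=1,\ \chi_t(y)=-1)\le\rho^2.\tag{11}$$

Put $Z_t=\sum_x\chi_t(x)\varphi(x)$. The yes votes contribute at least $k\varphi_r$ to $Z_0$. The contribution of the no votes has nonnegative mean, since $\sum_{x\notin B}\varphi(x)\le0$. Its variance is at most $\rho$.

An activation of $\{x,y\}$ first exchanges the two walkers, which changes $Z$ by $-(\chi(x)-\chi(y))(\varphi(x)-\varphi(y))$. If the opinions cancel, $Z$ changes further by $\pm(\varphi(x)-\varphi(y))$. The exchanges have total drift $-\lambda Z_t$. Therefore
$$Z_t=e^{-\lambda t}Z_0+\int_0^te^{-\lambda(t-s)}\,dV_s+\int_0^te^{-\lambda(t-s)}\,dR_s,$$
where $V$ is the martingale of compensated exchanges and $R$ sums the further changes.

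By (11), the expected quadratic variation of $V$ grows at rate at most $4\rho\lambda$. So the first integral has second moment at most $2\rho$. There are fewer than $k$ cancellations. By the Cauchy–Schwarz inequality and (11), the second integral has second moment at most
$$k\cdot2\rho^2t\sum_{\{x,y\}}w_{xy}(\varphi(x)-\varphi(y))^2=2k\rho^2\lambda t\le2\lambda t.$$

Take $t=(\ln N)/(20\lambda)$. All the error terms then have second moment $O(\ln N)$, whereas
$$e^{-\lambda t}k\varphi_r\ge\frac{N^{1/18-1/20}}{6\sqrt{\ln N}}.$$
So $Z_t\to\infty$ in probability. After Stage 1 only one strong walker remains, and then $|Z|\le1$. Thus Stage 1 lasts beyond time $t$ with probability $1-o(1)$. In particular, some fixed ballot has expected convergence time at least $t/2$. ∎

*Proof of Theorem 1.* By (2), the expected number of pairs of walkers that have not met by time $t$ is at most $\binom N2e^{-\mu_1t}$. So all pairs have met after expected time at most $(1+\ln\binom N2)/\mu_1$. Each stage ends within one such period. The upper bound follows from $1/\mu_1\le\bar{\mathcal M}+t_{\rm rel}$.

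Suppose that the lower bound fails. Then $T(\mathcal G)/((\bar{\mathcal M}+t_{\rm rel})\ln N)\to0$ along some sequence of networks. Since $T(\mathcal G)>0$ for each network, $N\to\infty$. Pass to a subsequence on which $t_{\rm rel}/\bar{\mathcal M}$ either tends to zero or stays bounded away from zero.

The first case contradicts Theorem 2. In the second case, $\bar{\mathcal M}\ge(N-1)/2$ gives $\lambda=O(1/N)$, and Lemma 7 gives a contradiction. ∎

*Remark 1.* The proofs of Theorem 2 (assuming $N\to\infty$) and of the upper bound in Theorem 1 use only the symmetry of the rates. They therefore also cover the uniform edge scheduler of [4]–[6].

*Remark 2.* The lower bound in Theorem 1 fails for general symmetric rates. Attach one node to a fixed network by an edge of rate $\varepsilon\to0$. Then $t_{\rm rel}\sim(1-1/N)/\varepsilon$, but all pairs meet in expected time $(1+o(1))/\varepsilon$. Lemma 6 excludes such small, slow parts for the biased walk.

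## IV. Examples

### A. Star Networks

Every edge has rate $w=N/(N-1)$, and $\lambda=w$ for $N\ge3$. First-step analysis gives the meeting time $(N+1)/(2w)$ for two leaves, and $N/(2w)$ for a leaf and the hub. By Theorem 2, the worst-case convergence time is $(\frac12+o(1))N^2\ln N$ clock ticks. For comparison, the fit in [1], made for $N\le481$ with all nodes voting, is $0.63N^2\log N$.

Since $\bar{\mathcal M}\ge(N-1)/2$, Theorem 1 shows that no network is faster than the star by more than a constant factor.

### B. Line Graph

Here $t_{\rm rel}$, $\bar{\mathcal M}$ and the largest hitting time are all of order $N^2$. Theorem 1 gives $\Theta(N^3\log N)$ ticks, in agreement with the simulations in [1].

The logarithm does not come from $CT(\mathcal G)$, however. Two walkers on a line keep their order until they meet. A walker that has visited both ends has therefore met every other walker, so $CT(\mathcal G)=O(N^2)=o(\bar{\mathcal M}\ln N)$. Thus the hypothesis of Theorem 2 cannot be dropped.

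### C. Symmetric Networks

Suppose that $\mathcal G$ is vertex-transitive and edge-transitive. The hitting times $\mathcal H(x,y)$ of the biased walk are then symmetric. By the commute time identity and Foster's theorem [16], they equal $(N-1)/2$ for neighbors. Substitution in the first-step equations shows that
$$\mathcal M(x,y)=\tfrac12\mathcal H(x,y)+\tfrac14(N-1).$$
Let $\lambda_2,\dots,\lambda_N$ be the positive eigenvalues of $-\mathcal L$. The average of $\mathcal H$ over all $N^2$ pairs is $\sum_j1/\lambda_j$ [16]. Hence
$$\bar{\mathcal M}=\frac N{2(N-1)}\sum_{j\ge2}\frac1{\lambda_j}+\frac{N-1}4 .$$

On the $n\times n$ torus, the eigenvalues are $2-\cos(2\pi a/n)-\cos(2\pi b/n)$. This gives $t_{\rm rel}=\Theta(N)$ and $\bar{\mathcal M}\sim(N\ln N)/(4\pi)$. By Theorem 2, the worst-case convergence time is
$$\Bigl(\frac1{4\pi}+o(1)\Bigr)N^2\ln^2N\quad\text{clock ticks.}$$

### D. A Tree Attached to a Clique

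This example shows that the bound $O(\mathcal M\log N)$ can be too large by a factor of order $\log N$. Take a complete binary tree of depth $d$, and replace each edge by a path of length $L=8^d$. Identify the leaves with distinct nodes of a clique of size $16^d$. The clique holds at least a third of the nodes, and $L^2=\Theta(N^{3/2})$.

Until a walker reaches the clique, its distance $i$ from the root is a birth-and-death chain. The conductance between levels $i$ and $i+1$ is $c_i=\Theta(2^{i/L})$. The number of nodes at levels at most $i$ is $m_i=O(L2^{i/L})$, and this order is exact for $i\ge L$.

The expected time from the root to the clique is $\sum_im_i/c_i=\Theta(dL^2)$. By Lemma 2(a) and coupling with a stationary walk, a walk from any node is in the clique at time $8\mathcal M$ with probability at least $1/3-1/8$. Hence $\mathcal M=\Omega(dL^2)$.

By the discrete Hardy inequality [17], the inverse of the smallest eigenvalue of the walk killed on the clique is at most $4\max_im_i\sum_{j\ge i}1/c_j=O(L^2)$. Now let $f$ have mean zero on the clique. The sum of $f^2$ over the clique is at most a constant times the energy of $f$. Setting $f$ to zero there thus increases its energy by at most a constant factor. It follows that $t_{\rm rel}=O(L^2)$.

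Finally, take the eigenvector $\psi$ from Lemma 1 with $k=1$. If $\mu_1t_{\rm rel}$ is below a small constant, then $\psi$ is close to 1 in $L^2$. The killing terms from pairs inside the clique then give $\mu_1\ge c/N$. In either case $\bar{\mathcal M}\le1/\mu_1=O(L^2)$.

Therefore $T(\mathcal G)=O(N^{3/2}\log N)$, while $\mathcal M\log N=\Omega(N^{3/2}\log^2N)$.

## V. Conclusions

Under the node-based clock, and with abstentions allowed, the worst-case expected convergence time of binary voting is $\Theta((\bar{\mathcal M}+t_{\rm rel})\log N)$ on every connected network. It is asymptotic to $\bar{\mathcal M}\ln N$ whenever $t_{\rm rel}=o(\bar{\mathcal M})$. Both parameters can be computed from the graph by linear algebra.

Our upper bounds hold for every ballot. Our lower bounds use ballots with margin one and many abstentions. We have not shown that they persist when every node must vote, and that case remains open.
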